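# ON LATTICE REMAINDERS AND PROBABILITIES OF LARGE DEVIATIONS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

The probability that a sum of independent lattice vectors falls in a given set is a weighted count of lattice points. We estimate the error made when such a count is replaced by an integral.

Let $D$ be a convex body in $\mathbb R^k$, $k\ge 22$, with a $C^\infty$ boundary of positive curvature. In sections 3–5 it is shown that the number of lattice points in $RD$ differs from the volume by $O(R^{k-2})$. If the boundary is analytic and is not an ellipsoid, the difference is $O(R^{k-2-\epsilon})$ for some $\epsilon>0$. Thus, among analytic bodies of this kind, only rational ellipsoids attain the order $R^{k-2}$.

Section 6 gives expansions of probabilities for lattice sums which include the term of relative order $1/n$. For large deviations we assume an exponential moment and a smooth boundary which, near its most likely points, has at least 21 nonzero principal curvatures and a nonzero Fubini–Pick form.

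Section 7 treats likelihood ratio tests of smooth hypotheses in lattice exponential families, with at least 21 degrees of freedom. Bartlett's correction is shown to be valid whenever the cubic Taylor term of the statistic is not divisible by the quadratic term. For a simple hypothesis with rational moments, tested against the full family, this condition is also necessary.

## 2. The general problem

Let $S_n$ be the sum of $n$ independent, identically distributed random vectors. Borovkov and Rogozin [6] expanded $P\{S_n\in nD\}$ when $S_n$ has a density. Hoeffding [12] suggested that lattice vectors should admit a similar expansion. For multinomial sums he found the order of magnitude by comparing a lattice sum with an integral up to a bounded factor. For later work on the leading term see Iltis [13]. Since expansions of $P\{S_n=m\}$ are classical, further terms depend on how accurately this comparison can be made.

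The simplest form of the question concerns

$$\Delta(R)=\sup_{z\in\mathbb R^k}\bigl|\#\{(\mathbb Z^k+z)\cap RD\}-R^k\operatorname{vol}D\bigr|.\tag{1}$$

Here and below, smooth means $C^\infty$, and an *oval* is a compact convex body with a smooth boundary of positive Gaussian curvature. Hlawka [11] proved $\Delta(R)=O(R^{k-2+2/(k+1)})$ for ovals. After the work of Müller [15] and others, the best published general bound known to me is that of Guo [10], whose exponent for $k\ge4$ is

$$k-2+\frac{k^2+3k+8}{k^3+k^2+5k+4}.\tag{2}$$

The exponent $k-2$ is known in mean square over $R$ for $k\geq 4$ [14].

An ellipsoid is called rational if its quadratic form is a real multiple of a form with integer coefficients. Bentkus and Götze [2], [3] proved for ellipsoids with $k\ge9$ that $\Delta(R)=O(R^{k-2})$, and that $\Delta(R)=o(R^{k-2})$ if and only if the ellipsoid is not rational. Götze [9] reached $k\ge5$.

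In probability problems the exponent $k-2$ corresponds to a relative error of order $1/n$. It must therefore be passed before the $1/n$ term of an expansion has any meaning. Bartlett's correction [1] removes such a term, and its value for lattice data was questioned by Frydenberg and Jensen [7]. The rates for multinomial statistics surveyed in [17] are $O(1/n)$ for Pearson's statistic with at least six cells, and slower for the likelihood ratio. That sufficiently nondegenerate higher derivatives of a statistic can smooth its distribution was shown by Götze [8]. Our condition on the third derivative is weak enough to be met by the cube of a single coordinate.

To state it, let $Q$ and $C$ be a symmetric bilinear and a symmetric trilinear form on a Euclidean space. For a linear form $\varphi$ put

$$(\varphi\cdot Q)(u,v,w)=\varphi(u)Q(v,w)+\varphi(v)Q(u,w)+\varphi(w)Q(u,v),$$

and define, with the Euclidean norm on forms,

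$$\gamma(Q,C)=\min_\varphi\|C-\varphi\cdot Q\|.\tag{3}$$

Thus $\gamma=0$ means that the polynomial $Q(v,v)$ divides $C(v,v,v)$. For $Q\ne0$ the map $\varphi\mapsto\varphi\cdot Q$ is injective. Hence, where $Q\neq 0$, the function $\gamma$ is locally Lipschitz and $\gamma^2$ is analytic.

At a point $y$ of a smooth hypersurface let $\gamma(y)=\gamma(Q,C)$, where $Q$ and $C$ are the second and third derivatives of the signed distance function, restricted to the tangent space. Another defining function replaces $(Q,C)$ by $(aQ,\,aC+\varphi\cdot Q)$ with $a\ne0$, so the condition $\gamma(y)=0$ does not depend on this choice. It is the classical condition that the Fubini–Pick cubic form vanish at $y$. We shall use the theorem of Maschke, Pick, and Berwald ([16], chapter II): *a connected hypersurface in $\mathbb R^k$, $k\ge3$, with nonzero Gaussian curvature and $\gamma\equiv0$ lies in a quadric.*

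Our starting point is a device of Bentkus and Götze [2]. They bound the product of two quadratic exponential sums at nearby frequencies and deduce that large values are rare. For a phase with a cubic term, the corresponding product bound is too weak when that term contains a multiple of the quadratic one. Such a multiple can be removed by multiplying the defining function by an affine factor, which does not change the set locally. Lemma 1 shows that a suitable factor always exists, and that any cubic term left after the removal produces a gain.

We write $e(t)=\exp(2\pi it)$, and $a\ll b$ for $a=O(b)$. In the lemmas, implied constants depend only on the dimension and on the constants implied in the hypotheses. A bound on derivatives of order $j$ may have a constant depending on $j$.

## 3. Cubic forms

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a symmetric form $A$ on a Euclidean space $H$. We make repeated use of Weyl's inequality

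$$s_{i+j-1}(A+B)\le s_i(A)+s_j(B).\tag{4}$$

Write $C[v]=C(v,\cdot,\cdot)$ and

$$\Psi(A)=\prod_i(1+s_i(A))^{-1/2}.\tag{5}$$

A bounded change in $A$ changes $\Psi(A)$ by a bounded factor.

**LEMMA 1.** *Let $\|Q\|\ll1$, $\|C\|\ll1$, $s_{21}(Q)\gg1$, and $\gamma=\gamma(Q,C)$. There are a constant $c_0>0$ and a linear form $\varphi\ll1$ with the following property. Put $C'=C-\varphi\cdot Q$, let $\|Q'-Q\|\le c_0$, and define*

$$\Phi_\lambda(b)=\int_{|v|\le1}\Psi(\lambda C'[v]-bQ')\,dv .$$

*Then, uniformly for $\lambda>0$,*

$$\sup_b\Phi_\lambda(b)\ll(1+\lambda\gamma)^{-1/2},\qquad \int_{-\infty}^\infty\Phi_\lambda(b)^{0.402}\,db\ll1.\tag{6}$$

PROOF. We first choose $\varphi$. Let

$$\kappa=\max_{|v|=1}\ \min_{\tau\in\mathbb R}\ s_7(C[v]-\tau Q),$$

and let the maximum be attained at $v_0$. For each $v$ choose $\tau(v)$ with $s_7(C[v]-\tau(v)Q)\le\kappa|v|$, in such a way that $\tau(tv)=t\tau(v)$. Then $\kappa\ll1$ and $\tau(v)\ll|v|$. Two applications of (4) give

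$$|\tau(u)+\tau(v)-\tau(u+v)|\,s_{19}(Q)\le2\kappa(|u|+|v|).$$

Let $\varphi$ be the linear form which agrees with $\tau$ on an orthonormal basis. Adding the coordinates of $v$ one at a time, we get $\varphi(v)-\tau(v)\ll\kappa|v|$. The form $C'[v]$ differs from $C[v]-\varphi(v)Q$ by a form of rank at most two. Hence

$$s_9(C'[v])\ll\kappa|v|,\qquad s_5(C'[v_0]-\tau Q)\ge\kappa\quad\text{for all real }\tau.\tag{7}$$

If $c_0$ is small, then $s_{21}(Q')\gg1$. By (4) and (7) there are positive constants $c_1,c_2$ such that

$$s_{13}(C'[v]-\tau Q')\ge c_1|\tau|-c_2\kappa\qquad(|v|\le1).\tag{8}$$

Use (8) when $|\tau|\ge(c_2+1)\kappa/c_1$, and the second part of (7) otherwise. After decreasing $c_0$ we obtain

$$s_5(C'[v_0]-\tau Q')\ge\kappa/2\quad\text{for all real }\tau.\tag{9}$$

Next we bound the largest singular value from below. Let $\mathcal S$ be a space of symmetric forms of dimension at most $j$. Let $\eta$ be the operator norm of the map which sends $v$ to the component of $C'[v]$ orthogonal to $\mathcal S$. There is a unit vector $u_0$ with

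$$\operatorname{dist}(C'[v],\mathcal S)\ge\eta\,|u_0\cdot v|\quad\text{for all }v.\tag{10}$$

The component of $C'[v]$ in $\mathcal S$ vanishes for $v$ in a subspace of codimension at most $j$. For such $v$, the symmetry of $C'$ gives $|C'[u]v|=|C'[v]u|\le\eta|u||v|$. Therefore

$$s_{j+1}(C'[u])\le\eta|u|\quad\text{for all }u.\tag{11}$$

Take first $\mathcal S=\mathbb RQ'$. For a unit vector $u$ write $C'[u]=\tau Q'+A$ with $\|A\|\le\eta$. By (11), $|\tau|s_2(Q')\le2\eta$. Thus $\gamma\le\|C'\|\ll\eta$, and (10) gives

$$s_1(\lambda C'[v]-bQ')\gg\lambda\gamma\,|u_0\cdot v|.$$

Integration over $v$ proves the first part of (6).

For the second part put $B=1+\lambda\kappa$. Fix $v'\perp v_0$ and consider

$$A(x,b)=\lambda C'[v'+xv_0]-bQ',\qquad |x|\le1,\quad b\in\mathbb R.$$

Let $\sigma_1,\sigma_2\ge1$, and let $(x,b)$ and $(x',b')$ both satisfy $s_3(A)\le\sigma_1$ and $s_6(A)\le\sigma_2$. The difference of the two forms has $s_5\le2\sigma_1$, so (9) gives $x-x'\ll\sigma_1/B$. The difference also has $s_{11}\le2\sigma_2$, so $b-b'\ll\sigma_2$ if $x=x'$. The set of such points therefore has area $O(\sigma_1\sigma_2/B)$. Summation over dyadic $\sigma_1,\sigma_2$ yields

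$$\iint(1+s_3(A))^{-1.01}(1+s_6(A))^{-3/2}\,dx\,db\ll B^{-1}.$$

Now take $\mathcal S=\operatorname{span}(Q',C'[v_0])$. By (7) and (11), $\eta\ge\kappa$. If $\kappa>0$, then (10) shows that $u_0\perp v_0$ and that $s_1(A(x,b))\gg\lambda\kappa|u_0\cdot v'|$ for all $x,b$. Moreover,

$$\Psi\le(1+s_1)^{-0.49}(1+s_3)^{-1.01}(1+s_6)^{-3/2}.$$

Integrating over $v'$, we find

$$\int\Phi_\lambda(b)\,db\ll B^{-1.49}.\tag{12}$$

If $\kappa=0$, then $B=1$, and (12) holds without the bound on $s_1$.

By (8), $\Phi_\lambda(b)\ll|b|^{-13/2}$ for $|b|\ge c_3B$, where $c_3$ is a constant. This range contributes $O(1)$ to the integral in (6). By Hölder's inequality and (12), the remaining range contributes $O(B^{1-2.49\times0.402})=O(1)$. ∎

## 4. Exponential sums

Let $H$ be a subspace of $\mathbb R^k$ of dimension $h$. We write $x=x_H+x_\perp$ for the orthogonal decomposition of a vector, and $A_H$ for the restriction of a form to $H$. The letter $m$ runs over an arbitrary translate $\mathbb Z^k+z$, and all estimates are uniform in $z$ and $H$.

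For $L\ge1$, an *$L$-weight* is a function

$$w(x)=w_0\bigl(L^{-1}(x-x_0)_H+(x-x_0)_\perp\bigr),$$

where $w_0$ is supported within distance $O(1)$ of the origin and $\nabla^jw_0\ll1$ for all $j\geq 0$. Its support contains $O(L^h)$ lattice points. If $1\le L'\le L$, a partition of unity splits it into $O((L/L')^h)$ $L'$-weights.

**LEMMA 2.** *Let $w$ be an $L$-weight, $x_0$ a point of its support, and $\psi$ a smooth real function on the convex hull of the support.*

(A) *Suppose that $A\ll L^{-1}$, $\nabla^2\psi-A\ll L^{-2}$, and $\nabla^j\psi\ll L^{-j}$ for $j\ge3$. Then for each fixed $r$ and all $\xi\in\mathbb R^k$,*

$$\int w(x)\,e(\psi(x)-\xi\cdot x)\,dx\ll L^h\,\Psi(L^2A_H)\,(1+|\xi-\nabla\psi(x_0)|)^{-r}.\tag{13}$$

*Consequently $\sum_mw(m)e(\psi(m))\ll L^h\Psi(L^2A_H)$.*

(B) *Suppose that $L^{-1}\le\beta\le1$, $\nabla^2\psi\ll\beta$, $s_{21}((\nabla^2\psi)_H)\gg\beta$, and $\nabla^j\psi\ll\beta^j$ for $j\ge3$. Then $\sum_mw(m)e(\psi(m))\ll L^h\beta^{21/2}$.*

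PROOF. In (A) take $x_0=0$. The function

$$\psi_1(x)=\psi(x)-\psi(0)-\nabla\psi(0)\cdot x-\tfrac12A(x,x)$$

satisfies $\nabla^j\psi_1\ll L^{-j}$, so $e(\psi_1)$ can be absorbed into the weight.

Integrate first over $H$, in coordinates which are scaled by $L$ and diagonalize $A_H$. For bounded $y$ we have

$$\int_0^ye(as^2/2+bs)\,ds\ll(1+|a|)^{-1/2}$$

uniformly in $b$. One integration by parts in each coordinate therefore gives (13) with $r=0$.

Since $A\ll L^{-1}$, every derivative of $w(x)e(A(x,x)/2)$ is again an $L$-weight times $e(A(x,x)/2)$. Further integrations by parts give (13) for every $r$. The bound for the sum follows from Poisson's formula.

For (B), split $w$ into $\beta^{-1}$-weights. Apply (A) to each, taking for $A$ the value of $\nabla^2\psi$ at a point of its support. ∎

In the rest of this section $n$ is a large real number, $N=n^{1/2}$, and $\mathcal B$ is the ball $|x|\le KN$, where $K$ is a constant.

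**LEMMA 3.** *Let $F$ be a smooth real function on $\mathcal B$ with $\nabla^jF\ll n^{2-j}$ for $j\ge2$. Suppose that the forms $Q'=\nabla^2F(0)_H$ and $C'=n\nabla^3F(0)_H$ satisfy $s_{21}(Q')\gg1$ and (6), with some $\gamma\ll1$. Let $w$ be an $N$-weight supported in $\mathcal B$, and put*

$$Z(\alpha)=N^{-h}\sum_mw(m)e(\alpha F(m)).$$

*Then for $1\le U\le N^{1/2}$,*

$$\int_{1/N}^U|Z(\alpha)|\,\frac{d\alpha}{\alpha}\ll n^{-1}U^2(1+\gamma N)^{-1/1600}.\tag{14}$$

PROOF. Put $L=NU^{-1/2}$. For $1/N\le\alpha\le1$, lemma 2(B) gives $Z(\alpha)\ll\alpha^{21/2}$. Hence the range $\alpha\le1/L$ contributes $O(L^{-21/2})=O(n^{-2})$. For the remaining range we split $w$ into $L$-weights. It suffices to treat one of them, so from now on $w$ is an $L$-weight and $Z$ is normalized by $L^{-h}$.

We claim that for $0<\alpha\le2U$ and $|\beta|\le1$,

$$|Z(\alpha)Z(\alpha+\beta)|\ll\Phi_\lambda(L^2\beta)+|\beta|^{21/2},\tag{15}$$

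where $\lambda$ is a constant multiple of $\alpha L^3/n$. We have

$$Z(\alpha+\beta)\overline{Z(\alpha)}=L^{-2h}\sum_a\sum_mw(m)\overline{w(m+a)}\,e(\psi_a(m)),$$

$$\psi_a(x)=\beta F(x)-\alpha\{F(x+a)-F(x)\}.$$

Here $a\in\mathbb Z^k$, $a_H\ll L$, $a_\perp\ll1$, and $w(x)\overline{w(x+a)}$ is an $L$-weight. Put $A=\beta\nabla^2F(0)-\alpha\nabla^3F(0)[a]$. Since $\alpha\ll n/L^2$ and $n\ge L^2$, the second term of $A$ is $O(L^{-1})$, and

$$\nabla^2\psi_a-A\ll(|\beta|+L^{-1})N^{-1},\qquad\nabla^j\psi_a\ll(|\beta|+L^{-1})L^{4-2j}\quad(j\ge3).\tag{16}$$

If $|\beta|$ exceeds a large constant times $L^{-1}$, lemma 2(B) applies to the inner sum and gives the second term of (15). Otherwise lemma 2(A) applies, with

$$L^2A_H=L^2\beta Q'-(\alpha L^2/n)\,C'[a_H]+O(1).$$

Moving $a_H$ by a unit distance changes this form by $O(1)$, and each unit ball of $H$ contains the projections of $O(1)$ of the vectors $a$. The sum over $a$ is thus bounded by the corresponding integral over $H$. This gives the first term of (15).

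Now fix $\alpha_0\in[1/L,U]$ and let $\alpha\in[\alpha_0,2\alpha_0]$. Put $g=\gamma L^3/n$. By lemma 2(B), and by (6) and (15) with $\beta=0$,

$$Z(\alpha)\ll\eta_0:=\min\{\alpha_0^{21/2},\,(1+\alpha_0g)^{-1/4}\}\le\alpha_0(1+g)^{-1/8}.\tag{17}$$

(For $\alpha_0\le1$ the last step follows by taking the geometric mean of the two bounds.)

For $0<\eta\ll\eta_0$ let $E_\eta$ be the set of these $\alpha$ with $|Z(\alpha)|>\eta$. Cover $[\alpha_0,2\alpha_0]$ by intervals whose length is a small constant times $\eta^{4/21}$. Since $\eta^{4/21}\ll\alpha_0$, we need only $O(\alpha_0\eta^{-4/21})$ of them.

In an interval which meets $E_\eta$, fix a point $\alpha$ of $E_\eta$. By (15), any other point $\alpha+\beta$ of $E_\eta$ in the interval satisfies $\Phi_\lambda(L^2\beta)\gg\eta^2$. By (6), these $\beta$ form a set of measure $O(L^{-2}\eta^{-0.804})$. As $0.804+4/21<0.995$, the measure of $E_\eta$ is $O(\alpha_0L^{-2}\eta^{-0.995})$. Integration over $\eta$ gives

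$$\int_{\alpha_0}^{2\alpha_0}|Z(\alpha)|\,\frac{d\alpha}\alpha\ll L^{-2}\eta_0^{1/200}.$$

By (17), the sum over dyadic $\alpha_0\le U$ is $O(L^{-2}U^{1/200}(1+g)^{-1/1600})$. Since $L^{-2}=U/n$ and $1+g\ge U^{-3/2}(1+\gamma N)$, this implies (14). ∎

We now pass from exponential sums to sums with a sharp boundary. For a bounded function $G$ with compact support let $\hat G(\ell)=\int G(x)e(-\ell\cdot x)\,dx$, and define

$$\mathcal E_M(G)=\sum_{m\in\mathbb Z^k+z}G(m)-\sum_{\ell\in\mathbb Z^k,\ |\ell|\le M}e(\ell\cdot z)\hat G(\ell).\tag{18}$$

This is the error in Poisson's formula truncated at $M$. For $M<1$ it is the sum minus the integral. From now on $\delta=1/4800$.

**LEMMA 4.** *Let $T$ be a smooth real function on $\mathcal B$ with $\nabla^jT\ll n^{1-j}$ for $j\ge1$. Suppose that either*

(a) *$|\nabla T(0)|\gg1$, $H=\nabla T(0)^\perp$, and $M=N^{1/2}$, or*

(b) *$|\nabla T(0)|\le N^{-1/2}$, $H=\mathbb R^k$, and $M=1/2$.*

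*Let $Q=n\nabla^2T(0)_H$ and $C=n^2\nabla^3T(0)_H$, and assume $s_{21}(Q)\gg1$. Then for every real $N$-weight $w$ supported in $\frac12\mathcal B$,*

$$\mathcal E_M(w1_{\{T\le0\}})\ll N^hn^{-1}\bigl(1+N\gamma(Q,C)\bigr)^{-\delta}.\tag{19}$$

PROOF. If $T$ has no zero in $\mathcal B$, the function in (19) is $w$ or $0$, and the claim follows from the rapid decay of $\hat w$. So we may assume $T\ll N$. Writing $w$ as a difference, we may also assume that it is a nonnegative $N$-weight supported in $\mathcal B$.

Take $\varphi$ from lemma 1 and put

$$T_1(x)=T(x)\{1-\varphi(x_H)/n\},\qquad F=nT_1.\tag{20}$$

On $\mathcal B$ the functions $T$ and $T_1$ have the same sign, and $\nabla T_1=\nabla T(0)+O(N^{-1})$. By Leibniz's rule, $\nabla^jF\ll n^{2-j}$ for $j\ge2$, and

$$\nabla^2F(0)_H=Q+O(N^{-1/2}),\qquad n\nabla^3F(0)_H=C-\varphi\cdot Q.$$

Thus lemma 3 applies, with $\gamma=\gamma(Q,C)$.

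Let

$$J(t,\ell)=N^{-h}e(\ell\cdot z)\int w(x)e(tT_1(x)-\ell\cdot x)\,dx,\qquad Z_M(t)=\sum_{|\ell|\le M}J(t,\ell),$$

so that $Z(t/n)=\sum_\ell J(t,\ell)$. With $t_0$ a small constant times $N^{1/2}$, we shall show that

$$Z(t/n)\ll(1+|t|)^{-21/2}\qquad(|t|\le N),\tag{21}$$

$$Z_M(t)\ll(1+|t|)^{-21/2}\qquad(\text{all }t),\tag{22}$$

$$Z(t/n)-Z_M(t)\ll n^{-4}\qquad(|t|\le t_0).\tag{23}$$

For $|t|\le N$, lemma 2(A) with $L=N$ gives

$$J(t,\ell)\ll(1+|t|)^{-21/2}(1+|\ell-t\nabla T(0)|)^{-r}.$$

This proves (21), the part of (22) with $|t|\le N$, and (23) in case (a). In case (b), for $|t|\le t_0$ and $\ell\ne0$, the gradient of the phase has length at least $|\ell|/2$. Integration by parts then gives $J\ll(N|\ell|)^{-r}$, and (23) follows.

It remains to prove (22) for $|t|\ge N$. In case (a), for $|\ell|\le M$, the derivative of the phase in the direction normal to $H$ has order $|t|$. Hence $J\ll|t|^{-r}$ for every $r$. In case (b) only $\ell=0$ occurs. The function $y\mapsto T_1(Ny)$ has bounded derivatives of orders two and higher, and its Hessian is $Q+o(1)$. The standard estimate for a nondegenerate phase ([18], chapter VIII), applied along 21 eigenvectors of $Q$, gives $J(t,0)\ll|t|^{-21/2}$.

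The function $Z_M$ is the Fourier transform of the image under $T_1$ of the real signed measure

$$N^{-h}w(x)\sum_{|\ell|\le M}e(\ell\cdot(z-x))\,dx.$$

By (22) this image has a bounded density.

Let $\Gamma$ be a closed interval of length of order $N$, with right endpoint $0$, which contains all nonpositive values of $T_1$. Put $U=(1+\gamma N)^\delta$. Selberg's functions (see [19]) are continuous functions $B_-\le1_\Gamma\le B_+$ with $\int|B_\pm-1_\Gamma|=1/(nU)$, whose Fourier transforms vanish outside $[-nU,nU]$. In particular $\hat B_\pm(t)\ll\min(N,|t|^{-1})$.

Since $w\ge0$, the lattice sum in (19) lies between the two sums $\sum w(m)B_\pm(T_1(m))$. Fourier inversion and the bound on the density give

$$N^{-h}\mathcal E_M(w1_{\{T\le0\}})\ll\frac1{nU}+\int_0^{nU}|Z(t/n)-Z_M(t)|\min(N,t^{-1})\,dt.$$

By (21)–(23) and lemma 3, the integral is

$$O\bigl(n^{-2}+n^{-1}U^2(1+\gamma N)^{-1/1600}\bigr)=O(1/(nU)).\qquad∎$$

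## 5. Lattice points in convex bodies

Let $\sigma$ denote surface measure.

**THEOREM 1.** *Let $D$ be an oval in $\mathbb R^k$, $k\ge22$, and let $w$ be a smooth real function. Then, uniformly in $z$, as $R\to\infty$,*

$$\sum_{m\in(\mathbb Z^k+z)\cap RD}w(m/R)-R^k\int_Dw\ \ll\ R^{k-2}\int_{\partial D}\bigl(1+R^{1/2}\gamma(y)\bigr)^{-\delta}\,d\sigma(y).\tag{24}$$

*The right side is always $O(R^{k-2})$, and it is $o(R^{k-2})$ if $\gamma>0$ almost everywhere. If $\partial D$ is real analytic and is not an ellipsoid, it is $O(R^{k-2-\epsilon})$ for some $\epsilon=\epsilon(D)>0$.*

PROOF. Put $n=R$, $N=R^{1/2}$, $M=N^{1/2}$, and $G(x)=w(x/R)1_{RD}(x)$. Let $T$ be the signed distance to $R\,\partial D$, negative in the interior of $RD$. Near the boundary, $\nabla^jT\ll n^{1-j}$ for $j\ge1$.

Choose a smooth function $\zeta$, supported in $(-1,1)$ and equal to 1 near 0. Choose also a smooth partition of unity $\rho_i(x)=\rho(x/N-i)$, $i\in\mathbb Z^k$, where $\rho$ has compact support. Then

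$$G=(1-\zeta(T))G+\sum_i\rho_i\,\zeta(T)\,G.\tag{25}$$

The first term is smooth and has bounded derivatives. Its Fourier transform is $O(R^k|\ell|^{-r})$ for every $r$, so it contributes $O(1)$ to $\mathcal E_M(G)$.

For each nonzero term of the sum, choose $y_i\in\partial D$ with $Ry_i$ within distance 1 of its support, and let $H$ be the tangent space at $y_i$. Within distance $O(N)$ of $Ry_i$, the function $T$ differs from the normal coordinate by a function whose derivatives of order $j\geq 0$ are $O(N^{-j})$. Hence $\rho_i\,\zeta(T)\,w(x/R)$ is an $N$-weight. By lemma 4(a), the term contributes

$$O\bigl(N^{k-1}R^{-1}(1+N\gamma(y_i))^{-\delta}\bigr).$$

The caps of radius $1/N$ about the points $y_i$ have bounded overlap. Since $\gamma$ is Lipschitz, $1+N\gamma$ varies by a bounded factor on each cap. Summing over $i$, we find that $\mathcal E_M(G)$ satisfies the bound (24).

For the remaining frequencies we use the classical estimate $\widehat{w1_D}(\xi)\ll|\xi|^{-(k+1)/2}$. It follows from the divergence theorem and the decay of Fourier transforms of smooth densities on $\partial D$ ([11]; [18], chapter VIII). It gives

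$$\sum_{0<|\ell|\le M}|\hat G(\ell)|\ll(RM)^{(k-1)/2}\le R^{k-3}.$$

This proves (24).

The assertion about $o(R^{k-2})$ follows by dominated convergence. If $\partial D$ is analytic and is not an ellipsoid, then $\gamma^2$ is analytic on $\partial D$, and it is not identically zero by the theorem of Maschke, Pick, and Berwald. By the Weierstrass preparation theorem and compactness, $\int\gamma^{-2\epsilon}d\sigma<\infty$ for some $\epsilon\in(0,\delta/2]$. The integral in (24) is then $O(R^{-\epsilon})$. ∎

Together with the theorem of Bentkus and Götze [3] quoted in section 2, this gives a complete criterion in the analytic case.

**COROLLARY.** *Let $D$ be an oval in $\mathbb R^k$, $k\ge22$, with real analytic boundary. Then $\Delta(R)=o(R^{k-2})$ if and only if $D$ is not a rational ellipsoid.*

## 6. Sums of independent lattice vectors

Let $X_1,X_2,\dots$ be independent and identically distributed, with values in $\mathbb Z^k$ and mean $\mu$. We assume that the differences of their possible values generate $\mathbb Z^k$, and put $S_n=X_1+\cdots+X_n$.

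If $E|X_1|^5<\infty$, the local limit theorem ([4], theorem 22.1) gives, uniformly in $m$,

$$P\{S_n=m\}=n^{-k/2}\Bigl\{\bigl(g_0+n^{-1/2}g_1+n^{-1}g_2\bigr)\Bigl(\frac{m-n\mu}{\sqrt n}\Bigr)+O(n^{-3/2})\Bigr\}.$$

Here $g_0$ is the limiting normal density and $g_1,g_2$ are the usual Edgeworth terms. Applying theorem 1 to each $g_j$, with $R=\sqrt n$ and $z=-n\mu$, we obtain the following expansion, which contains no lattice correction.

**THEOREM 2.** *Let $k\ge22$ and $E|X_1|^5<\infty$. If $D$ is an oval with analytic boundary and is not an ellipsoid, then for some $\epsilon>0$,*

$$P\Bigl\{\frac{S_n-n\mu}{\sqrt n}\in D\Bigr\}=\int_D\bigl(g_0+n^{-1/2}g_1+n^{-1}g_2\bigr)+O(n^{-1-\epsilon}).\tag{26}$$

For the rest of the paper suppose that $\Lambda(\theta)=\log E\exp(\theta\cdot X_1)$ is finite near 0. Let $I(y)=\sup_\theta\{\theta\cdot y-\Lambda(\theta)\}$, and let $\Omega_0$ be the image under $\nabla\Lambda$ of the interior of $\{\Lambda<\infty\}$. On $\Omega_0$ the function $I$ is analytic and has a positive definite Hessian.

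Exponential tilting and Laplace's method, applied to the inversion integral, give the classical saddlepoint expansion. Uniformly for $m/n$ in compact subsets of $\Omega_0$,

$$P\{S_n=m\}=p_n(m)(1+O(n^{-2})),\tag{27}$$

where, with a smooth function $b$,

$$p_n(ny)=(2\pi n)^{-k/2}(\det\nabla^2I(y))^{1/2}\,(1+b(y)/n)\,\exp\{-nI(y)\}.$$

Let $D$ be a closed set such that $c=\inf_DI$ is positive and finite and $\{I\le c\}\subset\Omega_0$. Let $Y$ be the compact set of points of $D$ where $I=c$. Assume that, in a neighborhood of $Y$, the set $D$ is a domain whose boundary is smooth and has at least 21 nonzero principal curvatures.

Choose a smooth $\chi$, $0\le\chi\le1$, which equals 1 near $Y$ and has compact support in that neighborhood and in $\Omega_0$. Put

$$\Pi_n(\ell)=\int_{nD}\chi(x/n)\,p_n(x)\,e(-\ell\cdot x)\,dx.\tag{28}$$

The term $\Pi_n(0)$ is the integral which is expanded in the absolutely continuous case.

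**THEOREM 3.** *Under these assumptions the following statements hold, each with some $\epsilon>0$.*

(A) *If $\gamma>0$ on $Y$, then*

$$P\{S_n\in nD\}=\sum_{\ell\in\mathbb Z^k,\ |\ell|\le n^{1/4}}\Pi_n(\ell)+O\bigl(n^{-1-\epsilon}\Pi_n(0)\bigr).\tag{29}$$

(B) *Suppose, in addition, that $Y$ is a single point, at which the restriction of $I$ to $\partial D$ has a nondegenerate minimum. Suppose also that the tangent space $H$ there satisfies $|\ell_H|\gg|\ell|^{-1/2}$ for all nonzero $\ell\in\mathbb Z^k$, as almost every hyperplane does. Then*

$$P\{S_n\in nD\}=n^{-1/2}\exp(-nc)\{a_0+a_1n^{-1}+O(n^{-1-\epsilon})\}.\tag{30}$$

(C) *If $k\ge22$, $D=\{I\ge c\}$, and the surface $\{I=c\}$ is not an ellipsoid, then*

$$P\{I(S_n/n)\ge c\}=n^{k/2-1}\exp(-nc)\{a_0+a_1n^{-1}+O(n^{-1-\epsilon})\}.\tag{31}$$

*In (30) and (31), $a_0>0$ and $a_1$ are the coefficients obtained from $\Pi_n(0)$ by Laplace's method.*

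PROOF. Put $G(x)=\chi(x/n)p_n(x)1_{nD}(x)$, $N=\sqrt n$, and $M=n^{1/4}$. On the closure of the part of $D$ where $\chi\ne1$, the infimum of $I$ exceeds $c$. This part is exponentially negligible in the sums and integrals below and, by Cramér's upper bound, in the probability.

The gradient of $\log p_n$ is bounded on the support of $G$, and a fixed fraction of the unit ball about any point of this support lies in $nD$. Hence $\Pi_n(0)\gg n^{-k/2}\exp(-nc)$ and $\sum G(m)\ll\Pi_n(0)$. By (27),

$$P\{S_n\in nD\}=\sum_mG(m)+O(n^{-2}\Pi_n(0)).$$

To prove (A), decompose $G$ as in (25), with $R=n$. The smooth term has derivatives $O(\exp(-nc))$ and contributes $O(n^{-2}\Pi_n(0))$ to $\mathcal E_M(G)$.

For the other terms put $u_i=n(I(y_i)-c)$. The function $I-c$ is nonnegative on $\partial D$ and has bounded second derivatives near $y_i$. Its tangential gradient at $y_i$ is therefore $O(\sqrt{u_i}/N)$. It follows that, apart from the indicator, the $i$th term is an $N$-weight multiplied by

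$$n^{-k/2}\exp\{-nc-u_i+O(\sqrt{u_i})\}.$$

Terms for which $u_i$ exceeds a large constant times $\log n$ are negligible by trivial estimates. Let $\sum'$ denote summation over the remaining $i$. For these, $\exp O(\sqrt{u_i})=n^{o(1)}$. Also $y_i$ is close to $Y$, so $\gamma(y_i)\gg1$. By lemma 4(a), their total contribution is at most

$$n^{-1-\delta/2+o(1)}\,N^{k-1}n^{-k/2}\sum{}'\exp(-nc-u_i).$$

The sets $\{|x-ny_i|\le N,\ -1\le T\le0\}$ have bounded overlap and volume of order $N^{k-1}$. Integration over them gives

$$\Pi_n(0)\ge n^{-o(1)}N^{k-1}n^{-k/2}\sum{}'\exp(-nc-u_i).$$

This proves (A) for every $\epsilon<\delta/2$.

For (B), let $y^*$ be the point of $Y$ and $\nu$ the inner unit normal there. Write

$$x=ny^*+x'+\{ng(x'/n)+s\}\nu,\qquad x'\in H,\quad s\ge0,$$

where the graph of $g$ describes $\partial D$. With a negligible error, we may restrict (28) to $s\le n^{0.01}$ and, by a smooth cutoff, to $|x'|\le n^{0.51}$.

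For $0<|\ell|\le M$, regard everything except $e(-\ell_H\cdot x')$ as the amplitude. Its derivatives of order $j$ in $x'$ are $O(n^{-0.24j}\exp(-nc))$, whereas $|\ell_H|\gg n^{-1/8}$. Repeated integration by parts gives $\Pi_n(\ell)\ll n^{-r}\Pi_n(0)$ for every $r$. Laplace's method applied to $\Pi_n(0)$ now gives (30).

In (C), the set $\{I\le c\}$ is an oval with analytic boundary, and every $u_i$ is zero. The same decomposition gives

$$\mathcal E_M(G)\ll n^{-1}\Pi_n(0)\int_{\{I=c\}}(1+N\gamma)^{-\delta}\,d\sigma\ll n^{-1-\epsilon}\Pi_n(0),$$

as in theorem 1. Integrating first over the level surfaces of $I$, we get $\Pi_n(\ell)\ll(n|\ell|)^{-(k-1)/2}\Pi_n(0)$ for $\ell\ne0$. The sum of these terms over $|\ell|\le M$ is $O(n^{-2}\Pi_n(0))$. Finally,

$$\Pi_n(0)=n^{k/2}\int_c^\infty\{A_0(s)+n^{-1}A_1(s)\}\exp(-ns)\,ds,$$

where $A_0$ and $A_1$ are smooth and $A_0(c)>0$. This gives (31), with $a_0=A_0(c)$ and $a_1=A_0'(c)+A_1(c)$. ∎

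For a multinomial distribution with $k+1\ge23$ cells of positive probability, part (C) applies to every $c$ with $0<c<-\log(1-p_{\min})$. These are the fixed values of $c$ covered by theorem 3 of [12].

To see this, suppose that the level surface were an ellipsoid. The third derivative of $I$ at one of its points, which is $-\sum v_i^3/y_i^2$, would then vanish on a subspace $V\subset\mathbb R^{k+1}$ of dimension $k-2$. Take $a\in V$ of maximal support. The space $V$ is isotropic for the form $\sum a_iu_iv_i/y_i^2$, which is nondegenerate on the coordinates in that support. This forces $k-2\le(k+1)/2$, a contradiction.

## 7. Likelihood ratio statistics

We keep the assumptions on $X_1$ which led to (27). Let $f$ be a measurable function which is smooth near $\mu$, with $f(\mu)=0$ and $\nabla f(\mu)=0$. Put $Q=\nabla^2f(\mu)$ and $C=\nabla^3f(\mu)$, and let $\chi$ now be a smooth cutoff at $\mu$.

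The main example arises in the exponential family generated by $X_1$. Let $\Theta_1\subset\Theta_2$ be smooth submanifolds of the parameter space which contain the true value $0$, and let $d$ be the difference of their dimensions. Put

$$I_j(y)=\sup_{\theta\in\Theta_j}\{\theta\cdot y-\Lambda(\theta)\}.$$

The likelihood ratio statistic is $W_n=2nf(S_n/n)$ with $f=I_2-I_1$.

**THEOREM 4.** (A) *If $Q$ has rank at least 21 and does not divide $C$, then uniformly in $s$,*

$$P\{nf(S_n/n)\le s\}=\int_{\{nf(x/n)\le s\}}\chi(x/n)p_n(x)\,dx+O(n^{-1-\delta/2}).\tag{32}$$

(B) *For the likelihood ratio statistic, suppose that $d\ge21$ and that $Q$ does not divide $C$. Then there is a constant $b$ such that, uniformly in $s$,*

$$P\{W_n/(1+b/n)\le s\}=P\{\chi^2_d\le s\}+O(n^{-1-\delta/2}).\tag{33}$$

(C) *Suppose that $Q$ is positive definite and divides $C$, and that $\mu$, $Q$, and $C$ are rational. Then for large $n$ there is an interval of length of order $1/n$, in a fixed compact subset of $(0,\infty)$, which contains $nf(S_n/n)$ with exponentially small probability. In particular, for a likelihood ratio statistic of this kind, no choice of $b$ makes the error in (33) $o(1/n)$.*

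PROOF. For (A), the region $|x-n\mu|>N\log n$ is negligible on both sides. Cover the rest by the partition of unity $\rho((x-n\mu)/N-i)$, $|i|\ll\log n$. For some $c>0$, the $i$th piece of $p_n$ is $N^{-k}\exp(-c|i|^2)$ times an $N$-weight with $H=\mathbb R^k$.

At the center of each piece, $T(x)=nf(x/n)-s$ has gradient $O(N^{-1}\log n)$, and the two forms in lemma 4 are $Q+o(1)$ and $C+o(1)$. Thus lemma 4(b) applies with $\gamma\gg1$. Summing over $i$ and using (27), we obtain (32).

For (B) we evaluate the integral, following the decomposition idea of Bickel and Ghosh [5]. Near $\mu$ the functions $I_1$, $I_2-I_1$, and $I-I_2$ are smooth and nonnegative. The maximum likelihood estimators in $\Theta_1$ and $\Theta_2$ are submersions there. Hence the three functions vanish on submanifolds through $\mu$ of codimensions $\dim\Theta_1$, $d$, and $k-\dim\Theta_2$.

Their Hessians at $\mu$ have at most these ranks and add up to a positive definite form, so the ranks equal the codimensions. In particular $Q$ has rank $d$. By the Morse–Bott lemma, each of the three functions is a sum of that many squares of smooth functions. Together these give local coordinates $(u,v)\in\mathbb R^d\times\mathbb R^{k-d}$ in which

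$$2f=|u|^2,\qquad 2I=|u|^2+|v|^2.$$

In these coordinates the measure in (32) is

$$n^{k/2}\{a_0(u,v)+n^{-1}a_1(u,v)\}\exp\{-n(|u|^2+|v|^2)/2\}\,du\,dv,$$

with smooth $a_0,a_1$. Expand them at the origin; the odd terms integrate to zero. Writing $k_d$ for the chi-square density, we get

$$P\{W_n\le s\}=\int_0^s\{a+n^{-1}(b_0+b_1t)\}\,k_d(t)\,dt+O(n^{-1-\delta/2}).$$

Letting $s\to\infty$ shows that $a=1$ and $b_0=-db_1$. Since $\int_0^s(t-d)k_d(t)\,dt=-2sk_d(s)$, we obtain (33) with $b=2b_1$.

For (C), put $x=S_n-n\mu$ and $F=n^2f(S_n/n)$. Outside an event of exponentially small probability, $F\gg|x|^2$ and

$$F=q(x)+q(x)\varphi(x)/n+O(|x|^4/n^2),$$

where $q(x)=Q(x,x)/2$ and $\varphi$ is a rational linear form. There is a positive integer $j$ such that $jq(x)$ and $j\varphi(x)$ are always integers.

Let $a$ be a large integer, let $n$ be large in terms of $a$, and suppose that $|F-n/a|\le1$. Then $|x|^2\ll n/a$ and $q(x)-n/a\ll n^{1/2}a^{-3/2}$. Hence

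$$F=q(x)+\varphi(x)/a+O(a^{-2}),$$

with a constant independent of $a$. Fix $a$ so large that the last term is less than $1/(4aj)$ in absolute value. Then $F$ lies within $1/(4aj)$ of a multiple of $1/(aj)$. So $F$ avoids a subinterval of $[n/a-1,\,n/a+1]$ of length $1/(2aj)$. Division by $n$ gives the required interval. The last assertion follows because the chi-square density is positive. ∎

When the simple hypothesis $\theta=0$ is tested against the full family, we have $f=I$. Then $Q$ divides $C$ exactly when $E\{\theta\cdot(X_1-\mu)\}^2$ divides $E\{\theta\cdot(X_1-\mu)\}^3$ as a polynomial in $\theta$. If $k\ge21$ and the moments of order at most three are rational, theorem 4 shows that this divisibility is necessary and sufficient for the failure of Bartlett's correction.

As an illustration, toss each of $k\ge21$ coins $n$ times, and test the true hypothesis that the success probabilities are given numbers $p_1,\dots,p_k$ in $(0,1)$. The two polynomials are

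$$\sum p_i(1-p_i)\theta_i^2\qquad\text{and}\qquad\sum p_i(1-p_i)(1-2p_i)\theta_i^3.$$

The first divides the second only if the second is zero. Hence the corrected statistic has an error of order at least $1/n$ when all the coins are fair, and an error $O(n^{-1-\delta/2})$ as soon as one of them is biased.

REMARK. The numbers 21 and $1/4800$ come from the exponents in lemmas 1 and 3 and are not claimed to be best possible. The method as given says nothing about theorem 1 for $k\le21$.

## REFERENCES

[1] M. S. BARTLETT, "Properties of sufficiency and statistical tests," *Proc. Roy. Soc. London Ser. A*, Vol. 160 (1937), pp. 268–282.

[2] V. BENTKUS and F. GÖTZE, "On the lattice point problem for ellipsoids," *Acta Arith.*, Vol. 80 (1997), pp. 101–125.

[3] ———, "Lattice point problems and distribution of values of quadratic for" *Ann. of Math.*, Vol. 150 (1999), pp. 977–1027.

[4] R. N. BHATTACHARYA and R. RANGA RAO, *Normal Approximation and Asymptotic Expansions*, New York, Wiley, 1976.

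[5] P. J. BICKEL and J. K. GHOSH, "A decomposition for the likelihood ratio statistic and the Bartlett correction—a Bayesian argument," *Ann. Statist.*, Vol. 18 (1990), pp. 1070–1090.

[6] A. A. BOROVKOV and B. A. ROGOZIN, "On the central limit theorem in the multidimensional case," *Teor. Verojatnost. i Primenen.*, Vol. 10 (1965), pp. 61–69. (In Russian.)

[7] M. FRYDENBERG and J. L. JENSEN, "Is the 'improved likelihood ratio statistic' really improved in the discrete case?" *Biometrika*, Vol. 76 (1989), pp. 655–661.

[8] F. GÖTZE, "Edgeworth expansions in functional limit theorems," *Ann. Probab.*, Vol. 17 (1989), pp. 1602–1634.

[9] ———, "Lattice point problems and values of quadratic forms," *Invent. Math.*, Vol. 157 (2004), pp. 195–226.

[10] J. GUO, "On lattice points in large convex bodies," *Acta Arith.*, Vol. 151 (2012), pp. 83–108.

[11] E. HLAWKA, "Über Integrale auf konvexen Körpern I," *Monatsh. Math.*, Vol. 54 (1950), pp. 1–36.

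[12] W. HOEFFDING, "On probabilities of large deviations," *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1967, Vol. 1, pp. 203–219.

[13] M. ILTIS, "Sharp asymptotics of large deviations in $\mathbb R^d$," *J. Theoret. Probab.*, Vol. 8 (1995), pp. 501–522.

[14] A. IOSEVICH, E. SAWYER, and A. SEEGER, "Mean square discrepancy bounds for the number of lattice points in large convex bodies," *J. Anal. Math.*, Vol. 87 (2002), pp. 209–230.

[15] W. MÜLLER, "Lattice points in large convex bodies," *Monatsh. Math.*, Vol. 128 (1999), pp. 315–330.

[16] K. NOMIZU and T. SASAKI, *Affine Differential Geometry*, Cambridge University Press, 1994.

[17] N. PUCHKIN and V. ULYANOV, "Inference via randomized test statistics," arXiv:2112.06583.

[18] E. M. STEIN, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

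[19] J. D. VAALER, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, Vol. 12 (1985), pp. 183–216.
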